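\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{tr}
\def\cn{{\cal N}}
\def\cq{{\cal Q}}
\def\cp{{\cal P}}
\def\ls{{\cal L}_S}
\def\lw{{\cal L}_W}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The strong locking capacity of a finite-dimensional channel equals its quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum data locking hides a uniformly distributed message from every measurement, using a key much shorter than the message. The strong locking capacity of a channel is the best rate at which this can be done through noise, with a sublinear key and no feedback, against an eavesdropper who intercepts the channel input. It has been an open question whether this rate can exceed the quantum or the private capacity. Here we prove that it equals the quantum capacity for every finite-dimensional memoryless channel. At any higher rate, the decoding error and the leakage add up asymptotically to at least one, and making both vanish takes a key of linear length. The proof rests on an inequality for arbitrary ensembles: if $n$ uses of a channel lose only $o(n)$ bits of Holevo information, then the part of that information which no measurement can reach is at most the coherent information of those $n$ uses, plus $o(n)$. We also determine the strong locking capacity of the pure-loss bosonic channel under a mean photon number constraint. It vanishes when half or more of the light is lost.
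\end{abstract}
\maketitle

Can a message be locked over a channel that is too noisy to carry qubits? In a classical cipher, hiding a message from someone who sees the ciphertext costs as much key as there is message. Quantum states do far better. If the message is uniformly distributed and the eavesdropper has to measure, a very short key hides a very long message~\cite{DHLST,HLSW,FHS}. This effect is the basis of the proposed quantum enigma machine~\cite{Enigma}. To run such a machine over a real link, one has to protect it from noise. Quantum error correction will do, but it seems wasteful, since the message is classical and the receiver holds the key.

We describe a channel $\cn^{A\to B}$ by an isometry $V^{A\to BE}$, where $E$ is the environment. Until we turn to bosonic channels, all systems are finite dimensional. We set $d=\max\{2,\dim B,\dim E\}$ and take logarithms in base two. The coherent information of $n$ uses and the quantum capacity~\cite{Lloyd97,Devetak} are
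\begin{align}
Q_n&=\max_{\rho^{A^n}}\ H(B^n)-H(E^n),\\
\cq(\cn)&=\sup_n Q_n/n .
\end{align}
For a finite ensemble $\{p_x,\rho_x\}$ with label $X$, the Holevo information is $I(X;A)$. The accessible information $I_{\rm acc}(X;A)$ is the largest $I(X;Y)$ obtained from a measurement on $A$ with outcome $Y$.

Guha \emph{et al.}~\cite{Guha} introduced two capacities for locking. For the weak locking capacity $\lw$ the eavesdropper, Eve, receives the environment. For the strong locking capacity $\ls$ she receives the input, that is, the whole ciphertext. A strong locking code works as follows. The message $M$ and the key $K$ are independent and uniform. Alice sends a state $\rho_{mk}$ on $A^n$. Bob knows $k$, measures a POVM $\{D_{mk}\}_m$ on $B^n$, and errs with average probability $\epsilon$. The leakage of the code is
\begin{equation}\label{eq:leak}
\sigma=\sup\ \tfrac12\|p_{MY}-p_M\,p_Y\|_1 ,
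\end{equation}
where the supremum runs over all measurements on $A^n$ made without the key. Then $\ls(\cn)$ is the supremum of the rates $R=\lim\frac1n\log|M|$ attainable with $\log|K|=o(n)$ and $\epsilon,\sigma\to0$. Criterion~\eqref{eq:leak} is that of Winter~\cite{Winter}, up to a constant factor. The original one~\cite{Guha} constrains each outcome separately, so our upper bounds apply to it too.

Placing the scheme of Ref.~\cite{FHS} inside a quantum code gives, under either criterion~\cite{Guha},
\begin{equation}\label{eq:lower}
\cq(\cn)\le\ls(\cn).
\end{equation}
Whether one can lock at a rate above the quantum capacity, or above the private capacity $\cp$, was asked in Refs.~\cite{Guha,LWL}. For weak locking the answer is yes, and $\lw$ can be positive even when $\cp=0$~\cite{Winter}. For strong locking the relation to $\cp$ was left open~\cite{Guha,Winter}. Matching converses were known in special cases, such as entanglement-breaking channels~\cite{Guha}. Protocols with rates near the classical capacity exist, but they spend key at a linear rate~\cite{LupoLloyd}.

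Elkouss and Strelchuk~\cite{ES} compared the coherent, private and locking information over many uses of a channel. They showed that the first two can be interleaved, and found the available bounds on the third too weak for a similar conclusion. The regularized locking information, built from $\max[I(X;B)-I_{\rm acc}(X;E)]$, bounds both locking capacities~\cite{Guha}. It cannot answer our question, even with $E$ replaced by $A$. Uniformly random pure states have less than one bit of accessible information~\cite{JRW}, so for a channel that erases a $D$-dimensional input with probability $p$ the bound is at least $(1-p)\log D-1$.

Here we show that Eq.~\eqref{eq:lower} is always an equality. To state the result, let
\begin{align}
g(s)&=(1+s)\log(1+s)-s\log s,\\
f(\delta)&=21\,\delta^{1/5}\log d+2g(4\delta^{1/5}).
\end{align}
The function $f$ does not depend on $n$ and tends to zero with $\delta$.

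\begin{theorem}\label{thm:main}
For every finite-dimensional channel,
\begin{equation}
\ls(\cn)=\cq(\cn).
\end{equation}
Moreover, for any sequence of codes of rate $R$:
\begin{enumerate}
\item If $\log|K|=o(n)$ and $R>\cq(\cn)$, then $\liminf_{n}(\epsilon+\sigma)\ge1$.
\item If $\log|K|\le\kappa n$ with $0<\kappa<1$, and $\epsilon,\sigma\to0$, then $R\le\cq(\cn)+\kappa+f(\kappa)$.
\end{enumerate}
\end{theorem}

Part 1 is sharp at every rate below the classical capacity. Alice can send the message unencrypted with probability $s$ and a fixed state otherwise, which gives $\epsilon\le1-s+o(1)$ and $\sigma\le s$.

Theorem~\ref{thm:main} follows from a statement that mentions neither keys nor codes. For $S\subseteq\{1,\dots,n\}$, let $E_S$ denote the environments of the uses in $S$.

\begin{theorem}\label{thm:ineq}
Let $0<\delta\le1$, and suppose that a finite ensemble on $A^n$, sent through $\cn^{\otimes n}$, satisfies $I(X;A^n)-I(X;B^n)\le\delta n$. Then there are a set $S$ with $|S|\le\delta^{1/5}n$ and a measurement on $B^nE_S$ whose outcome $Y$ obeys
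\begin{equation}\label{eq:ineq}
I(X;A^n)-I(X;Y)\le Q_n+nf(\delta).
\end{equation}
If also $H(X|B^n)\le\delta n$, then for every $\ell>2^{Q_n}$ the posterior distribution $q(x|y)$ obeys
\begin{equation}\label{eq:list}
\Pr\big[q(X|Y)<1/\ell\big]\le\frac{1+nf(\delta)}{\log\ell-Q_n}.
\end{equation}
\end{theorem}

When no Holevo information at all is lost, the structure of the ensemble is described by the theory of sufficient channels~\cite{Petz,KI}, which contains the no-broadcasting theorem~\cite{BCFJS}. The difficulty is that a loss of $o(n)$ bits is not small. Applied to the whole block, recovery bounds~\cite{FR} guarantee only a fidelity of $2^{-o(n)}$, and simply guessing the key does that well. We therefore apply them to one environment system at a time.

\textbf{Main construction: repeated recovery.}
Fix an ensemble on $A^n$. Let $U=V^{\otimes n}$, $\omega_x=U\rho_xU^\dagger$, and
\begin{equation}
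\omega=\sum_xp_x\ketbra xx\otimes\omega_x .
\end{equation}
The loss of Holevo information is $\Delta=I(X;E^n|B^n)_\omega$. We first hand Bob a few environment systems, after which no single further one tells him much. Selections of this kind appear in Refs.~\cite{BPH,QR}.

\begin{lemma}\label{lem:select}
For every $\eta>0$ and every set of uses $S_0$, there is $S\supseteq S_0$ with $|S|\le|S_0|+\Delta/\eta$ such that $I(X;E_i|B^nE_S)_\omega\le\eta$ for all $i\notin S$.
\end{lemma}
\begin{proof}
Start with $S=S_0$. While some index violates the condition, add it to $S$. Each addition raises $I(X;B^nE_S)$ by more than $\eta$, and the total increase is at most $\Delta$.
\end{proof}

From now on $C=B^nE_S$, and $F$ denotes the remaining environments. Let $\Pi_i=VV^\dagger$ act on $B_iE_i$. For a state $\xi$ that includes $B^nE^n$, define its \emph{defect} $b(\xi)$ by
\begin{equation}
b_i(\xi)=\tr[(1-\Pi_i)\xi],\qquad b(\xi)=\frac1n\sum_ib_i(\xi).
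\end{equation}
A state of $B^nE^n$ has zero defect exactly when it comes from a channel input.

We use the universal recovery theorem of Junge \emph{et al.}~\cite{JRSWW}, which refines Ref.~\cite{FR}. For a classical register $X$ it reads as follows. For real $t$ put
\begin{equation}
J_{x,t}=(p_x\omega_x^C)^{(1+it)/2}\,(\omega^C)^{-(1+it)/2},
\end{equation}
with powers taken on the supports. Let $t$ have probability density $\frac\pi2(1+\cosh\pi t)^{-1}$, and set
\begin{equation}
{\cal R}(\cdot)=\mathbb E_t\sum_x\ketbra xx\otimes J_{x,t}(\cdot)J_{x,t}^\dagger .
\end{equation}
Then the squared fidelity between ${\cal R}(\omega^{CE_i})$ and $\omega^{XCE_i}$ is at least $2^{-I(X;E_i|C)}$. What matters for us is that the same map serves every $i$. We iterate it, as Li and Winter did in their study of extendibility~\cite{LW}, and we keep all its outcomes.

\begin{lemma}\label{lem:decomp}
Let $S$ be as in Lemma~\ref{lem:select} and let $T\ge1$ be an integer. There is a measurement on $C$, whose outcome $Y$ has joint distribution $q(x,y)$ with $X$ in the state $\omega$, and there are pure states $\psi_{xy}$ on $CF$, such that
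\begin{equation}
\tau=\sum_{x,y}q(x,y)\ketbra{xy}{xy}\otimes\psi_{xy}
\end{equation}
has the following properties:
\begin{enumerate}
\item $\tau^{XC}=\omega^{XC}$ and $\tau^F=\omega^F$,
\item $I(X;F|Y)_\tau\le2H(F)_\omega/T$,
\item $b(\tau)\le2T^2\eta$.
\end{enumerate}
\end{lemma}

The state $\tau$ is auxiliary. It need not be the state that the measurement leaves behind.

\begin{proof}
For each $t$, the operators $\{J_{x,t}\}_x$ form an instrument on the support of $\omega^C$, and
\begin{equation}\label{eq:stationary}
J_{x,t}\,\omega^CJ_{x,t}^\dagger=p_x\omega_x^C .
\end{equation}
Write $\omega^{CF}$ as a finite mixture of pure states, with label $Y_0$. Draw $t_1,\dots,t_T$ independently from the density above. Apply the corresponding instruments to $C$ one after another, with outcomes $X_1,\dots,X_T$, and let $Y_j=(Y_0,X_1,\dots,X_j)$.

Fix $t_1,\dots,t_T$ for the moment. The state of $CF$ after round $j$, conditioned on $Y_j$, is pure. By Eq.~\eqref{eq:stationary}, the average state of $C$ is always $\omega^C$, and the state of $X_jC$ after round $j$ is $\omega^{XC}$. Nothing acts on $F$, so its state remains $\omega^F$ and the chain rule gives
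\begin{equation}\label{eq:chain}
\sum_{j=1}^TI(X_j;F|Y_{j-1})\le H(F)_\omega .
\end{equation}

Next we average over the $t_j$. The unconditioned state of $CE_i$ after round $j$ is then ${\cal T}^j(\omega^{CE_i})$, where ${\cal T}=\tr_X\circ{\cal R}$. Recall that the purified distance is the square root of one minus the squared fidelity. It is a metric and it contracts under channels. For $i\notin S$, the recovery theorem places ${\cal T}(\omega^{CE_i})$ within purified distance $\sqrt{1-2^{-\eta}}\le\sqrt\eta$ of $\omega^{CE_i}$. Hence ${\cal T}^j(\omega^{CE_i})$ lies within $T\sqrt\eta$ of it. As $\omega$ is supported on $\Pi_i$, the average of $b_i$ after round $j$ is at most $T^2\eta$. For $i\in S$ we have $b_i=0$, because $B_iE_i$ is part of $C$.

Now choose $j$ uniformly from $\{1,\dots,T\}$. The nonnegative quantities $I(X_j;F|Y_{j-1})$ and $b$ have averages at most $H(F)_\omega/T$ and $T^2\eta$. By Markov's inequality, there is a choice of $j,t_1,\dots,t_T$ for which neither exceeds twice its bound. Fix this choice. Put $X=X_j$, $Y=Y_{j-1}$, $t=t_j$, and let $\tau$ be the state after round $j$. It has the three stated properties.

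It remains to obtain $q$ from a measurement on $\omega$. Let $\psi_y$ be the conditional state just before round $j$, and define
\begin{equation}
\Lambda_y=(\omega^C)^{-(1+it)/2}\,q(y)\psi_y^C\,(\omega^C)^{-(1-it)/2}.
\end{equation}
These positive operators sum to the support projector of $\omega^C$. We complete them to a POVM with one outcome that never occurs. By cyclicity of the trace,
\begin{equation}
p_x\tr[\Lambda_y\omega_x^C]=q(y)\tr[J_{x,t}\psi_y^CJ_{x,t}^\dagger]=q(x,y),
\end{equation}
which completes the proof.
\end{proof}

\textbf{Upper bound.}
The states in Lemma~\ref{lem:decomp} need not come from channel inputs. Their defect is small, however, so we can repair them use by use. The accounting follows the telescoping argument of Leung and Smith~\cite{LS}. Let
\begin{equation}
\phi(b)=4\sqrt{2b}\,\log d+2g(\sqrt{2b}),
\end{equation}
which is nonnegative, increasing and concave.

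\begin{lemma}\label{lem:repair}
Every state $\xi$ on $CF=B^nE^n$ satisfies
\begin{equation}
H(C)-H(F)\le Q_n+2|S|\log d+n\phi(b(\xi)).
\end{equation}
\end{lemma}
\begin{proof}
By subadditivity,
\begin{equation}\label{eq:move}
H(C)-H(F)\le H(B^n)-H(E^n)+2H(E_S),
\end{equation}
and $H(E_S)\le|S|\log d$. For $i=1,\dots,n$ in turn, measure $\{\Pi_i,1-\Pi_i\}$ and, on the second outcome, replace $B_iE_i$ by $V|0\rangle$. The outcome is then discarded. This is a channel on $B_iE_i$, so it leaves the joint state of the other uses unchanged, and with it their defects.

On a purification, step $i$ has squared fidelity at least $(1-b_i)^2$. It therefore moves the state by at most $\theta_i=\sqrt{2b_i}$ in trace distance. The change in $H(B^n)$ equals the change in the entropy of $B_i$ conditioned on the other outputs. By the Alicki--Fannes--Winter bound~\cite{AFW}, this is at most $2\theta_i\log d+g(\theta_i)$ in absolute value. The same holds for $H(E^n)$. In total, $H(B^n)-H(E^n)$ changes by at most $\sum_i\phi(b_i)\le n\phi(b(\xi))$. The final state has zero defect, so for it $H(B^n)-H(E^n)\le Q_n$.
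\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Put $u=\delta^{1/5}$, $\eta=u^4$ and $T=\lceil1/u\rceil\le2/u$. Lemmas~\ref{lem:select} and~\ref{lem:decomp}, with $S_0$ empty, give
\begin{equation}
|S|\le un,\quad I(X;F|Y)_\tau\le2un\log d,\quad b(\tau)\le8u^2 .
\end{equation}
All quantities conditioned on $Y$ below refer to $\tau$.

Let $Z\in\{0,1\}$ be any function of $(X,Y)$ with $w=\Pr[Z=1]>0$. Let $\tau_{yz}$ be the state of $CF$ given $Y=y$ and $Z=z$, and let $q_{yz}$ be the probability of that event. Then
\begin{align}
w\,&I(X;C|Y,Z=1)\nonumber\\
&=w\,I(X;F|Y,Z=1)\nonumber\\
&\qquad+\sum_yq_{y1}\big[H(C)-H(F)\big]_{\tau_{y1}}\nonumber\\
&\le I(X;F|Y)+wQ_n+2|S|\log d\nonumber\\
&\qquad+n\sum_{y,z}q_{yz}\,\phi(b(\tau_{yz}))\nonumber\\
&\le wQ_n+n\big[20u\log d+2g(4u)\big]\nonumber\\
&\le wQ_n+n\big[f(\delta)-\delta\big].\label{eq:key}
\end{align}
The equality holds because each $\psi_{xy}$ is pure. The first inequality combines Lemma~\ref{lem:repair} with $I(X;F|YZ)\le I(XZ;F|Y)=I(X;F|Y)$. The second uses the concavity of $\phi$, and the third uses $\delta\le u\log d$.

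Take first $Z=1$ identically. Since $\tau^{XC}=\omega^{XC}$,
\begin{align}
I(X;A^n)-\delta n&\le I(X;B^n)\le I(X;C)\nonumber\\
&\le I(X;Y)+I(X;C|Y).\label{eq:split}
\end{align}
Together with Eq.~\eqref{eq:key}, this proves Eq.~\eqref{eq:ineq}.

For Eq.~\eqref{eq:list}, let $Z=1$ exactly when $q(X|Y)<1/\ell$. We may assume $w>0$. Write $w_y=\Pr[Z=1|Y=y]$. Given $Y=y$ and $Z=1$, every value of $X$ has probability below $1/(\ell w_y)$. Therefore
\begin{align}
w\,H(X|Y,Z=1)&\ge\sum_yq(y)\,w_y\log(\ell w_y)\nonumber\\
&\ge w\log\ell-1 .
\end{align}
Because $X$ is classical, we also have
\begin{equation}
w\,H(X|CY,Z=1)\le H(X|CYZ)\le H(X|B^n),
\end{equation}
which is at most $\delta n$. Thus the left-hand side of Eq.~\eqref{eq:key} is at least $w\log\ell-1-\delta n$. Solving for $w$ gives Eq.~\eqref{eq:list}.
\end{proof}

\textbf{Converse for $\ls$.}
We apply Theorem~\ref{thm:ineq} to a locking code, with $X=(M,K)$. Eve holds $A^n$, so she can apply $U$ herself and carry out any measurement on $B^nE_S$.

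For vanishing error nothing else is needed. For a large error, we first isolate the part of each codeword that Bob can decode. Let $G_x=U^\dagger(D_x\otimes1)U$, and let $P_x$ be its spectral projector for the interval $[1/n,1]$. The next lemma is proved in the Appendix. It plays the role that blowing-up lemmas play in strong converse proofs~\cite{BT}.

\begin{lemma}\label{lem:blow}
Every ensemble $\{p'_x,\rho'_x\}$ in which each $\rho'_x$ is supported on $P_x$ satisfies
\begin{align}
H(X|B^n)\le{}&\log|K|+\frac{4}{n^2}\log(|M||K|)\nonumber\\
&+O(\sqrt n\log^2n),
\end{align}
where the implied constant depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fano's inequality gives
\begin{equation}\label{eq:fano}
H(X|B^n)\le\log|K|+1+\epsilon\log|M| ,
\end{equation}
and the loss $\Delta$ is at most $H(X|B^n)$. Suppose that $\epsilon,\sigma\to0$. Then Eq.~\eqref{eq:fano} yields $I(X;B^n)\ge nR-o(n)$. By continuity of the conditional entropy, every measurement on $A^n$ has $I(M;Y)\le2\sigma\log|M|+g(\sigma)=o(n)$. Since $I(X;Y)\le I(M;Y)+\log|K|$, we obtain
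\begin{equation}\label{eq:gap}
I(X;B^n)-I(X;Y)\ge nR-\log|K|-o(n).
\end{equation}
Equation~\eqref{eq:ineq} with $\delta=\kappa+o(1)$ now proves part 2. Letting $\kappa\to0$ and using Eq.~\eqref{eq:lower} gives $\ls=\cq$.

For part 1, fix $R'$ with $\cq(\cn)<R'<R$ and put $\ell=2^{nR'}$. Let $\rho=\bigoplus_xp_x\rho_x$ and $P=\bigoplus_xP_x$. Since $G_x\le P_x+1/n$,
\begin{equation}
v:=\tr\rho P\ge1-\epsilon-1/n .
\end{equation}
If $v=0$, then $\epsilon\ge1-1/n$ and we are done. Otherwise, consider the ensemble $P\rho P/v$. By Lemma~\ref{lem:blow} it has $H(X|B^n)=o(n)$. Eve performs the measurement that Theorem~\ref{thm:ineq} provides for this ensemble, and lists the at most $\ell$ labels with $q(x|y)\ge1/\ell$. Her list is empty for outcomes with $q(y)=0$.

Let $\Omega_x$ be the POVM element on $A^n$ for the event that the list contains $x$, and let $\Omega=\bigoplus_x\Omega_x$. Equation~\eqref{eq:list} and $Q_n\le n\cq(\cn)$ give
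\begin{equation}
\tr[P\rho P(1-\Omega)]\le e_n,\qquad e_n\to0 .
\end{equation}
On the actual code, the list contains $X$ with probability $s=\tr\rho\,\Omega$. By the Cauchy--Schwarz inequality,
\begin{align}
v&=\tr[\rho\,\Omega P]+\tr[\rho(1-\Omega)P]\nonumber\\
&\le\sqrt{sv}+\sqrt{e_n}\le\tfrac12(s+v)+\sqrt{e_n}.
\end{align}
Hence
\begin{equation}\label{eq:attack}
s\ge1-\epsilon-1/n-2\sqrt{e_n}.
\end{equation}
A list of this size that is independent of $M$ contains the right message with probability at most $\ell/|M|$. So Eq.~\eqref{eq:leak} forces $s\le\sigma+\ell/|M|$. As $\ell/|M|\to0$, part 1 follows.
\end{proof}

Theorem~\ref{thm:main} settles the order of the capacities:
\begin{equation}
\ls=\cq\le\cp\le\lw .
\end{equation}
Both inequalities can be strict~\cite{HHHO,SY,Winter}. In particular, some channels carry private messages at a positive rate and have $\ls=0$. For the erasure channel the strong locking capacity is $\max\{0,1-2p\}\log D$.

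The strong locking capacity also inherits the behaviour of $\cq$ under many uses. It can be superactivated~\cite{SY}, and no algorithm approximates it for all channels~\cite{Uncomputable}. For the $n$th channel of Elkouss and Strelchuk~\cite{ES}, it exceeds the private information per use of every block of fewer than $n$ uses, although it never exceeds the private capacity.

\textbf{Optical loss.}
The enigma machine was proposed as an optical device~\cite{Enigma,Guha}. For coherent-state encodings, the strong locking rate is at most $\log e$ bits per mode~\cite{Guha}. Our argument uses the dimension only to bound entropies, and an energy constraint can do that job. This gives the exact answer for arbitrary encodings. The proof is in the Appendix.

\begin{theorem}\label{thm:loss}
Consider the pure-loss bosonic channel of transmissivity $\lambda$. Require the mean input photon number, averaged over messages, keys and modes, to be at most $N$, where $0<N<\infty$. Then the strong locking capacity is
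\begin{equation}
Q_\lambda(N)=\max\{0,\ g(\lambda N)-g((1-\lambda)N)\}.
\end{equation}
\end{theorem}

\textbf{Discussion.}
We have shown that, with a sublinear key, locking followed by quantum error correction is an optimal strong locking scheme for every finite-dimensional memoryless channel. Equation~\eqref{eq:attack} explains why. Whatever the code, Eve can narrow the message down to a list whose rate is barely above $\cq$, and she succeeds essentially as often as Bob does. This estimate holds for any prior on $X$, with an error term that is uniform over codes of given size. It can thus be applied conditionally on any classical record seen by both Bob and Eve. Free public communication from Alice to Bob therefore leaves part 1 of Theorem~\ref{thm:main} intact.

Eve's measurement involves only Bob's output and $o(n)$ environment systems. Those few systems cannot be left out of Theorem~\ref{thm:ineq}. Take the channel that reads two classical bits and prepares the corresponding BB84 state, so that $Q_n=0$, and send $n$ random bits in a common random basis. Only one bit of Holevo information is lost, yet a measurement on $B^n$ alone extracts at most $n/2$ bits~\cite{DHLST}.

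Our results do not determine the weak locking capacity, and they do not cover feedback. We also do not know the best function $f$, or whether $nf(\Delta/n)$ can be replaced by a multiple of $\Delta$ that is independent of the dimension.

\appendix
\section{Proof of Lemma~\ref{lem:blow}}
We approximate $\Pi=UU^\dagger=\prod_i\Pi_i$ by a polynomial of low degree, using the standard Chebyshev approximation of the AND function~\cite{NS}. Take $n\ge2$ and $r=\lceil2\sqrt n\ln n\rceil$. With $c_r$ the Chebyshev polynomial of degree $r$, set
\begin{equation}
h(z)=c_r\Big(\frac{n+1-2z}{n-1}\Big)\Big/c_r\Big(\frac{n+1}{n-1}\Big).
\end{equation}
The denominator is at least
\begin{equation}
\frac12\Big(\frac{\sqrt n+1}{\sqrt n-1}\Big)^r\ge\frac12e^{2r/\sqrt n}\ge n^2 .
\end{equation}
So $h(0)=1$, and $|h(z)|\le n^{-2}$ for $1\le z\le n$. The operator $\widetilde\Pi=h\big(\sum_i(1-\Pi_i)\big)$ therefore satisfies $\|\widetilde\Pi-\Pi\|\le n^{-2}$ and $\|\widetilde\Pi\|\le1$.

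Each term of $\widetilde\Pi$ acts on at most $r$ uses. Expanding in tensor products $W_a$ of Weyl operators on $B^n$, we get
\begin{equation}
\widetilde\Pi=\sum_{a=1}^LW_a\otimes O_a,\qquad L\le(nd^2)^r .
\end{equation}
Each $O_a$ is a normalized partial trace of $W_a^\dagger\widetilde\Pi$, so $\|O_a\|\le1$.

Let $\Theta_x=\sum_aW_aD_xW_a^\dagger$, and let $\Gamma_x$ project onto its eigenvalues that are at least $(Ln^2)^{-2}$. From $\sum_xD_x\le|K|$ and $D_x^2\le D_x$ we obtain
\begin{align}
\sum_x\Gamma_x&\le(Ln^2)^2\sum_x\Theta_x\le L^3n^4|K|,\label{eq:pack}\\
\|(1-\Gamma_x)W_aD_x\|&\le(Ln^2)^{-1}.
\end{align}
A unit vector in the range of $P_x$ can be written as $|\varphi\rangle=G_x|\chi\rangle$ with $\|\chi\|\le n$. Then $U|\varphi\rangle=\Pi D_xU|\chi\rangle$. Replacing $\Pi$ by $\widetilde\Pi$ gives
\begin{equation}
\|(1-\Gamma_x)U|\varphi\rangle\|\le\Big(\frac1{n^2}+\frac{L}{Ln^2}\Big)n=\frac2n .
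\end{equation}

Let $\omega'$ be the joint state of $XB^n$ for the ensemble $\{p'_x,\rho'_x\}$. It fails the test $\bigoplus_x\Gamma_x$ with probability $e\le4/n^2$. The operator $1^X\otimes\omega'^{B^n}$ gives weight at most $L^3n^4|K|$ to passing, by Eq.~\eqref{eq:pack}, and weight at most $|M||K|$ to failing. The relative entropy of $\omega'$ with respect to this operator is $-H(X|B^n)$. Data processing under the test yields
\begin{equation}
H(X|B^n)\le1+\log(L^3n^4|K|)+e\log(|M||K|).
\end{equation}
Since $\log L=O(\sqrt n\log^2n)$, the lemma follows.

\section{Proof of Theorem~\ref{thm:loss}}
We use three known facts.

(a) A state of at most $k$ modes with mean total photon number at most $\nu$ has entropy at most $k\,g(\nu/k)$.

(b) The energy-constrained quantum capacity of the pure-loss channel is $Q_\lambda(N)$. For $\lambda\le1/2$ its coherent information is never positive. For $\lambda>1/2$ the coherent information of $n$ uses is concave in the input, and is at most $nQ_\lambda(N)$ for inputs with mean total photon number at most $nN$~\cite{WPG,WQ}.

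(c) The conditional entropy of one mode is uniformly continuous on states in which that mode has mean photon number at most $\nu$, independently of the conditioning system~\cite{AFW}. It is also bounded there. Hence there is a concave nondecreasing function $\mu_\nu$, with $\mu_\nu(\theta)\to0$ as $\theta\to0$, which bounds its variation over trace distance $\theta$.

For achievability, place the scheme of Ref.~\cite{FHS} inside an energy-constrained quantum code and use (b). A measurement after the encoder is also a measurement before it, so the leakage does not grow.

For the converse, take codes of rate $R$ with $\log|K|=o(n)$ and $\epsilon,\sigma\to0$. Let Alice test whether her state contains more than $n^2$ photons, and send the vacuum if it does. This happens with probability at most $N/n$, so $\epsilon$ changes by $o(1)$. The energy does not increase. Nor does $\sigma$, since Eve could have made the test herself. We can now restrict every mode to at most $n^2$ photons. All systems are then finite dimensional, and Lemmas~\ref{lem:select} and~\ref{lem:decomp} apply. The beam splitter conserves photon number, so $\Pi_i$ commutes with the total photon number of $B_iE_i$.

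Fix $0<\beta<1/2$, $\eta>0$ and an integer $T\ge1$. Let $S_0$ consist of the uses whose mean input photon number exceeds $N/\beta$. There are at most $\beta n$ of them. By Eq.~\eqref{eq:fano} we have $\Delta=o(n)$, so Lemma~\ref{lem:select} gives $|S|\le2\beta n$ for large $n$. Take $Y$ and $\tau$ from Lemma~\ref{lem:decomp}. By property 1 of that lemma, each $B_i$ and each $E_i$ has the same mean photon number in $\tau$ as in $\omega$. We find
\begin{align}
I(X;&B^n)-I(X;Y)\nonumber\\
&\le I(X;F|Y)+H(C|Y)-H(F|Y)\nonumber\\
&\le\frac{2n\,g(N)}T+4\beta n\,g\Big(\frac N{2\beta}\Big)\nonumber\\
&\qquad+H(B^n|Y)-H(E^n|Y).\label{eq:bosonic}
\end{align}
The first inequality uses $I(X;B^n)\le I(X;Y)+I(X;C|Y)$, as in Eq.~\eqref{eq:split}, and the purity of the $\psi_{xy}$. The second uses property 2, Eq.~\eqref{eq:move} and fact (a).

Now apply to $\tau$ the repair steps of Lemma~\ref{lem:repair}, with $|0\rangle$ the vacuum. Only the uses $i\notin S$ need repair. A step does not increase the mean photon number of $B_iE_i$, which thus stays at most $N/\beta$. By (c), step $i$ changes each of $H(B^n|Y)$ and $H(E^n|Y)$ by at most $\mu_{N/\beta}(\sqrt{2b_i})$. After the last step, each conditional state comes from a channel input, and these inputs carry at most $nN$ photons on average. By (b), property 3 and concavity,
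\begin{align}
H(B^n|Y)&-H(E^n|Y)\nonumber\\
&\le nQ_\lambda(N)+2n\,\mu_{N/\beta}(2T\sqrt\eta).
\end{align}
We combine this with Eqs.~\eqref{eq:gap} and~\eqref{eq:bosonic} and let $n\to\infty$:
\begin{align}
R\le Q_\lambda(N)&+\frac{2g(N)}T+4\beta\,g\Big(\frac N{2\beta}\Big)\nonumber\\
&+2\mu_{N/\beta}(2T\sqrt\eta).
\end{align}
Taking $\eta\to0$, and then $T\to\infty$ and $\beta\to0$, gives $R\le Q_\lambda(N)$.

\begin{thebibliography}{99}
\bibitem{DHLST} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, Phys. Rev. Lett. \textbf{92}, 067902 (2004).
\bibitem{HLSW} P. Hayden, D. Leung, P. W. Shor, and A. Winter, Commun. Math. Phys. \textbf{250}, 371 (2004).
\bibitem{FHS} O. Fawzi, P. Hayden, and P. Sen, J. ACM \textbf{60}, 44 (2013).
\bibitem{Enigma} S. Lloyd, \emph{Quantum enigma machines}, arXiv:1307.0380.
\bibitem{Lloyd97} S. Lloyd, Phys. Rev. A \textbf{55}, 1613 (1997); P. W. Shor, lecture at the MSRI Workshop on Quantum Computation (2002).
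\bibitem{Devetak} I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{Guha} S. Guha, P. Hayden, H. Krovi, S. Lloyd, C. Lupo, J. H. Shapiro, M. Takeoka, and M. M. Wilde, Phys. Rev. X \textbf{4}, 011016 (2014); arXiv:1307.5368.
\bibitem{Winter} A. Winter, J. Cryptol. \textbf{30}, 1 (2017); arXiv:1403.6361.
\bibitem{LWL} C. Lupo, M. M. Wilde, and S. Lloyd, Phys. Rev. A \textbf{90}, 022326 (2014); arXiv:1311.5212.
\bibitem{LupoLloyd} C. Lupo and S. Lloyd, Phys. Rev. Lett. \textbf{113}, 160502 (2014).
\bibitem{ES} D. Elkouss and S. Strelchuk, Phys. Rev. Lett. \textbf{115}, 040501 (2015); arXiv:1502.05326.
\bibitem{JRW} R. Jozsa, D. Robb, and W. K. Wootters, Phys. Rev. A \textbf{49}, 668 (1994).
\bibitem{Petz} D. Petz, Commun. Math. Phys. \textbf{105}, 123 (1986).
\bibitem{KI} M. Koashi and N. Imoto, Phys. Rev. A \textbf{66}, 022318 (2002).
\bibitem{BCFJS} H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa, and B. Schumacher, Phys. Rev. Lett. \textbf{76}, 2818 (1996).
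\bibitem{FR} O. Fawzi and R. Renner, Commun. Math. Phys. \textbf{340}, 575 (2015).
\bibitem{BPH} F. G. S. L. Brand\~ao, M. Piani, and P. Horodecki, Nat. Commun. \textbf{6}, 7908 (2015).
\bibitem{QR} X.-L. Qi and D. Ranard, Quantum \textbf{5}, 555 (2021).
\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018).
\bibitem{LW} K. Li and A. Winter, Found. Phys. \textbf{48}, 910 (2018).
\bibitem{LS} D. Leung and G. Smith, Commun. Math. Phys. \textbf{292}, 201 (2009).
\bibitem{AFW} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{BT} S. Beigi and M. Tomamichel, \emph{Strong converses for quantum channel capacities from blowing-up lemmata}, arXiv:2609.11771.
\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{94}, 160502 (2005).
\bibitem{SY} G. Smith and J. Yard, Science \textbf{321}, 1812 (2008).
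\bibitem{Uncomputable} \emph{The uncomputability of quantum capacity}, arXiv:2612.19998.
\bibitem{NS} N. Nisan and M. Szegedy, Comput. Complexity \textbf{4}, 301 (1994).
\bibitem{WPG} M. M. Wolf, D. P\'erez-Garc\'ia, and G. Giedke, Phys. Rev. Lett. \textbf{98}, 130501 (2007).
\bibitem{WQ} M. M. Wilde and H. Qi, IEEE Trans. Inf. Theory \textbf{64}, 7802 (2018).
\end{thebibliography}

\end{document}
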